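\documentclass[a4paper,11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[comma]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand\bE{{\mathbb E}}
\newcommand\bP{{\mathbb P}}
\newcommand\cG{\mathcal{G}}
\newcommand\cP{\mathcal{P}}
\newcommand\fs{\mathfrak{s}}
\newcommand\1{{\bf 1}}
\newcommand\aS{\langle S\rangle}

\title[Calibration by a Single Supermartingale]{Calibration of Quantile Forecasts\\ by a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
M.H.A. Davis showed that conditional quantiles (VaR) are calibrated, at the iterated logarithm rate, in every model with continuous conditional distributions. His proof produces an i.i.d. sequence and then cites the law of the iterated logarithm. We give a self-contained proof that consists of writing down one elementary process and checking, over one time step, that it is a supermartingale. It uses no independence, blocking of time, Borel--Cantelli lemma, mixture or optimisation over a parameter. The one-step estimate is a version of a potential inequality from online learning. A similar calculation proves Davis's calibration theorem for means.

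\medskip\noindent\textsc{JEL classification:} C12\ \ C53\ \ G17

\noindent\textsc{Key words:} Value at risk, calibration, prequential statistics, iterated logarithm, supermartingales.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A forecaster who reports the value at risk of a portfolio at level $\beta$ claims that the next loss will not exceed the reported figure with probability $\beta$. One outcome cannot check this claim, but a long record can. Let $S_n$ be the number of the first $n$ losses that did not exceed their forecasts, minus $n\beta$. Working within the prequential approach of \citet{daw84}, \citet[Theorem 5.2]{dav16} proved that if the forecasts are the true conditional quantiles, and the conditional distributions are continuous, then
\begin{equation}\label{goal}
\frac{S_n}{b_n(n\log\log n)^{1/2}}\to0\quad\mbox{a.s.}
\end{equation}
however slowly $b_n$ increases to infinity. This is the main theorem of his paper, and the basis of his case that VaR is easier to verify than other risk measures.

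Davis's proof uses the transform of \citet{ros52} to show that the increments of $S_n$ are i.i.d., and then applies the law of the iterated logarithm (LIL). The first step is easy to avoid, because the increments are bounded martingale differences \citep[see][]{chr98}. The difficulty lies in the bound $S_n=O((n\log\log n)^{1/2})$, which goes back to \citet{khi24}. The short proofs of this bound known to us start from the infinite family of supermartingales $\exp(\lambda S_n-n\lambda^2/2)$. They either use a different $\lambda$ on each of a sequence of time blocks, or average over $\lambda$. For the second method see \citet{dr67}, \citet{rob70} and \citet{bal14}, the brief account of \citet{koo17}, and the recent papers of \citet{ora26} and \citet{ar26}.

Here the family is replaced by one process. With $a_n=1+\frac12+\cdots+\frac1n$, we check directly that
\[ W_n=\frac{1}{a_n^2}\exp\left(\frac{S_n^2}{4n}\right)+\frac1{a_n} \]
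is a positive supermartingale. It is therefore almost surely bounded, and \eqref{goal} follows on taking logarithms.

Two earlier papers are close to this argument. \citet[Lemma 2]{ls14}, building on \citet{cfh09}, showed that a one-sided form of the potential $\exp(s^2/(dn))$, $d\geq3$, gains only $O(1/n)$ on average in a step $s\mapsto s\pm1$. They used this to bound the regret of a learning algorithm. Our inequality \eqref{drift} is a two-sided version of theirs, and the idea belongs to them. \citet{kpl25} obtained a finite-time LIL from a supermartingale of the form $I(S_n/\sqrt{n+1})-c\log(n+1)$, where $I$ is a special function arising from an improper mixture, by extending Ville's inequality to moving boundaries. The plan of bounding a function of $S_n/\sqrt n$ whose drift is logarithmic is thus already in their work. Our contribution is to carry it out with the elementary potential, to give a short derivation of \eqref{drift}, and to replace the extended inequality by a division by $a_n^2$. Absorbing a summable drift into an added term, here $1/a_n$, is the device of \citet{rs71}.

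Section \ref{sec:cp} fixes the setting and proves the two standard inequalities we use. Section \ref{sec:qf} contains the proof of \eqref{goal} and compares it with the other proofs. Section \ref{sec:mv} treats Davis's companion theorem for means.

\section{Calibration of Predictions}\label{sec:cp}
\subsection{Models and calibration}
Let $(Y_k)_{k\geq1}$ be a real-valued process adapted to a filtration $(\cG_k)_{k\geq 0}$ on $(\Omega,\cG)$. The filtration may carry other data as well. Davis takes $\Omega$ to be a canonical sequence space, but we shall not need this. A \emph{model} is a probability measure $\bP$ on $(\Omega,\cG)$. We write $F_k$ for a regular conditional distribution function of $Y_k$ given $\cG_{k-1}$ under $\bP$.

\begin{definition}[\citealt{dav16}]\label{def:cal}
Let $\ell:\mathbb{R}^2\to\mathbb{R}$ be measurable and let $(b_n)$ be a norming sequence. A statistic $\fs$ is $(\ell,b)$\emph{-calibrated} in a class $\cP$ of models if
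\[ \frac1{b_n}\sum_{k=1}^n\ell(Y_k,\fs(F_k))\to0\quad\bP\mbox{-a.s.\ for every }\bP\in\cP. \]
\end{definition}

\noindent Davis's norming sequences are predictable, strictly increasing and almost surely divergent. Only the last property matters below.

\subsection{Two elementary inequalities}
The following facts, due to \citet{hoe63} and \citet{vil39}, also underlie the short proofs mentioned in Section \ref{sec:intro}. Neither involves an iterated logarithm.

\begin{lemma}\label{hoeff}
If $|X|\leq1$, $\bE[X|\cG_{n-1}]=0$ and $t$ is bounded and $\cG_{n-1}$-measurable, then $\bE[e^{tX}|\cG_{n-1}]\leq e^{t^2/2}$.
\end{lemma}
\begin{proof}
By convexity, $e^{tX}\leq\cosh t+X\sinh t$. The last term has conditional mean zero, and $\cosh t\leq e^{t^2/2}$ because $(2j)!\geq2^jj!$.
\end{proof}

\begin{lemma}\label{ville}
If $(W_n)_{n\geq1}$ is a non-negative supermartingale and $c>0$, then $\bP[\sup_nW_n>c]\leq\bE[W_1]/c$. In particular $\sup_nW_n<\infty$ a.s.
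\end{lemma}
\begin{proof}
Let $\tau$ be the first $n$ with $W_n>c$. The stopped process has increments $\1_{(\tau\geq n)}(W_n-W_{n-1})$, which have non-positive mean. Hence $c\,\bP[\tau\leq n]\leq\bE[W_{\tau\wedge n}]\leq\bE[W_1]$. Let $n\to\infty$.
\end{proof}

\section{Quantile forecasting}\label{sec:qf}
Let $\cP_c$ be the class of all models in which every $F_k$ is almost surely continuous. Fix $\beta\in(0,1)$ and let $q_k=\inf\{x:F_k(x)\geq\beta\}$ be the conditional value at risk.

\subsection{An explicit supermartingale}
The whole proof rests on the next calculation.

\begin{proposition}\label{super}
Let $(X_k)$ be adapted, with $|X_k|\leq1$ and $\bE[X_k|\cG_{k-1}]=0$. For $n\geq1$ put
\[ S_n=\sum_{k=1}^nX_k,\qquad Z_n=\exp\left(\frac{S_n^2}{4n}\right),\qquad a_n=\sum_{k=1}^n\frac1k. \]
Then $W_n=Z_n/a_n^2+1/a_n$ is a positive supermartingale.
\end{proposition}

\begin{proof}
Each $W_n$ is bounded, hence integrable. Fix $n\geq2$ and write $h=1/(2n)$, $s=S_{n-1}$ and $z=Z_{n-1}\geq1$, so that $\frac12hs^2=(1-2h)\log z$. Since $S_n^2\leq1+s^2+2sX_n$, Lemma \ref{hoeff} with $t=hs$ gives
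\begin{equation}\label{drift}
\begin{aligned}
\bE[Z_n|\cG_{n-1}]&\leq\exp\left(\tfrac12h+\tfrac12hs^2(1+h)\right)\\
&\leq\exp\left(\tfrac12h+(1-h)\log z\right)\\
&\leq h\sqrt e+(1-h)z\ \leq\ z+\tfrac1n.
\end{aligned}
\end{equation}
The second line uses $(1-2h)(1+h)\leq1-h$, and the third uses convexity of the exponential. As $1/n=a_n-a_{n-1}$ and $a_n\geq a_{n-1}$,
\[ \bE[W_n|\cG_{n-1}]\leq\frac{z}{a_{n-1}^2}+\frac{a_n-a_{n-1}}{a_na_{n-1}}+\frac1{a_n}=W_{n-1}.\qedhere \]
\end{proof}

\subsection{Calibration of quantile estimates}
We can now prove Theorem 5.2 of \citet{dav16}.

\begin{theorem}\label{thm:quant}
Let $\bP\in\cP_c$ and let $(b_n)$ be any random sequence with $b_n\to\infty$ a.s. Then
\begin{equation}\label{main}
\frac{1}{b_n(n\log\log n)^{1/2}}\sum_{k=1}^n\left(\1_{(Y_k\leq q_k)}-\beta\right)\to0\quad\bP\mbox{-a.s.}
\end{equation}
Hence, if $b_n\to\infty$ a.s.\ in every model of $\cP_c$, the $\beta$-quantile is $(\ell,b')$-calibrated in $\cP_c$ with $\ell(x,q)=\1_{(x\leq q)}-\beta$ and $b'_n=b_n(n\log\log n)^{1/2}$, $n\geq3$.
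\end{theorem}

\begin{proof}
The quantile $q_k$ is $\cG_{k-1}$-measurable and $F_k$ is continuous, so
\[ \bP[Y_k\leq q_k|\cG_{k-1}]=F_k(q_k)=\beta. \]
Proposition \ref{super} therefore applies to $X_k=\1_{(Y_k\leq q_k)}-\beta$, and $K=\sup_nW_n$ is a.s.\ finite by Lemma \ref{ville}. Now $Z_n\leq Ka_n^2\leq K(1+\log n)^2$, that is,
\begin{equation}\label{bound}
S_n^2\leq4n\big(\log K+2\log(1+\log n)\big)\quad\mbox{for all }n\geq1.
\end{equation}
Thus $|S_n|/(n\log\log n)^{1/2}$, $n\geq3$, is a.s.\ bounded, and \eqref{main} follows.
\end{proof}

The two logarithms in \eqref{bound} have separate sources. One is the sum of the drifts $1/n$ in \eqref{drift}, and the other undoes the exponential in $Z_n$.

The same proof gives a bound for finite samples. Since $W_1\leq e^{1/4}+1<3$, Lemma \ref{ville} shows that for each $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[ |S_n|\leq2\left(n\log\frac{3(1+\log n)^2}{\gamma}\right)^{1/2}\quad\mbox{for all }n\geq1. \]
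Narrower bands are available by longer arguments \citep{hrms21}. Note also that continuity was used only to obtain $F_k(q_k)=\beta$. If $\beta$ is replaced by $F_k(q_k)$ in the sum, \eqref{main} holds in every model.

\subsection{Comparison with other proofs}
Davis's argument is short only because it cites the LIL. The fair comparison is with proofs that establish the rate. Granting Lemmas \ref{hoeff} and \ref{ville} to all of them, the remaining work is as follows.

\smallskip\noindent(i) \emph{Blocking.} One constructs the exponential supermartingales, applies the maximal inequality up to each time $2^j$ and for each sign, and optimises $\lambda$. One then chooses thresholds with summable crossing probabilities, applies the Borel--Cantelli lemma, and passes from the times $2^j$ to general $n$.

\smallskip\noindent(ii) \emph{Mixing.} One constructs the same family, chooses a grid and weights (or a density) for $\lambda$, and applies Lemma \ref{ville} to the average. To recover a bound on $S_n$ one must then find, for each $n$, a nearly optimal $\lambda$, and estimate both its weight and the loss from its not being optimal.

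\smallskip\noindent(iii) \emph{Improper mixing} \citep{kpl25}. One evaluates a mixture integral in terms of the function $I$, proves the extension of Ville's inequality, and bounds $I$ from below in order to invert it.

\smallskip\noindent The proof above has none of these steps. It checks one closed-form process at one time step and uses Lemma \ref{ville} once. Both signs of $S_n$ are covered together, and the inversion is a logarithm. Methods (i) and (ii) can also be written briefly, so against them the saving is in what must be constructed and chosen more than in the number of lines.

The price is the constant. From \eqref{bound} we get $\limsup|S_n|/(n\log\log n)^{1/2}\leq\sqrt8$, whereas the LIL gives the exact value $(2\beta(1-\beta))^{1/2}$. That constant is not part of Davis's theorem, since it disappears on division by $b_n$.

\section{Risk Measures Involving Mean Values}\label{sec:mv}
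Davis's second calibration theorem concerns the conditional means $\mu_k=\bE[Y_k|\cG_{k-1}]$. For square-integrable $Y_k$ we now set $X_k=Y_k-\mu_k$ and
\[ S_n=\sum_{k=1}^nX_k,\qquad\aS_n=\sum_{k=1}^n\bE[X_k^2|\cG_{k-1}],\qquad Q_n=\sum_{k=1}^nX_k^2. \]
Let $\cP^e$ be the class of models in which every $Y_k$ is square-integrable, $\aS_n\to\infty$ a.s., and there is an $\epsilon>0$ such that a.s.\ $Q_n>\epsilon\aS_n$ for all large $n$.

The result below is Theorem 6.5 of \citet{dav16}. His proof goes through the strong law for square-integrable martingales \citep[Chapter 12]{wil91}, which uses a martingale transform, the convergence theorem and Kronecker's lemma. The last step of Proposition \ref{super}, with a different exponent, replaces all three.

\begin{theorem}\label{thm:mean}
For every $\bP\in\cP^e$ we have $S_n/Q_n\to0$ a.s. In other words, the mean is $(\ell,Q)$-calibrated in $\cP^e$ with $\ell(x,\mu)=x-\mu$.
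\end{theorem}

\begin{proof}
The process $A_n=1+\aS_n$ is predictable and non-decreasing, and $\bE[S_n^2|\cG_{n-1}]=S_{n-1}^2+A_n-A_{n-1}$. Put $V_n=S_n^2A_n^{-3/2}+2A_n^{-1/2}$, which is positive and integrable. Since $(A_n-A_{n-1})A_n^{-3/2}\leq\int_{A_{n-1}}^{A_n}x^{-3/2}dx$,
\[ \bE[V_n|\cG_{n-1}]\leq S_{n-1}^2A_{n-1}^{-3/2}+\int_{A_{n-1}}^{A_n}x^{-3/2}dx+2A_n^{-1/2}=V_{n-1}. \]
By Lemma \ref{ville}, $L=\sup_nV_n$ is a.s.\ finite. Hence, a.s.\ for all large $n$,
\[ \frac{|S_n|}{Q_n}\leq\frac{L^{1/2}(1+\aS_n)^{3/4}}{\epsilon\aS_n}, \]
and the right-hand side tends to zero.
\end{proof}

\end{document}
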